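# A Short Proof of a Corrected Limit Theorem for the RKHS Mean Curve Estimator with Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiong, Yuan, Fang, Wu and Tan stated a theorem on the strong consistency, asymptotic normality and weak convergence of a reproducing kernel Hilbert space (RKHS) estimator of a mean curve. The statement is false as printed, and we give a short proof of a corrected form of all three parts. The corrections are the use of the exact bias, a moment condition uniform in the sample size, convergence of the interpolated curves and, for consistency of the closed-form estimator, a necessary and sufficient condition at the origin. Examples show that none of them can simply be omitted. Weak convergence is proved for curves in a bounded Hölder class of any positive exponent. The argument uses one triangle inequality and one moment count, with no entropy bounds, chaining or Kolmogorov criterion.

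**Keywords:** functional data; Hölder continuity; mean curve estimation; reproducing kernel Hilbert space; weak convergence

**MSC:** 62G08; 60F17

## 1. Introduction

In longitudinal health studies, each subject contributes a curve that is recorded at finitely many times. A common way to estimate the mean curve is to reconstruct the individual curves and smooth their average [1]. Ref. [2] found the minimax rates for mean estimation from discrete observations. Ref. [3] gave conditions under which the reconstruction error is asymptotically negligible. Refs. [4,5] proved central limit theorems in the supremum norm for linear smoothers, and Ref. [6] developed tests for mean and correlation curves.

Ref. [7] proposed an RKHS estimator based on interpolated curves. Its main result, Theorem 2, asserts strong consistency, pointwise normality and weak convergence to a Gaussian process. The argument there inverts an $n\times n$ Gram matrix and then uses a bracketing bound, a Glivenko–Cantelli theorem and a Donsker theorem from [8]. It does not reach every Hölder exponent $\alpha>0$, because the entropy integral of a Hölder ball converges only for $\alpha>1/2$.

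The difficult step is tightness. It can be obtained from the Jain–Marcus theorem [9] in its form for arrays ([8], Example 2.11.13). The shortest earlier route known to us combines a moment inequality with Kolmogorov's criterion ([10], Section 12). That criterion in turn needs an argument over infinitely many scales, such as dyadic chaining, the iteration of Garsia, Rodemich and Rumsey [11], or a Ciesielski-type embedding [12].

In this paper, we remove that step. For each fixed $n$, the Hölder seminorm of the process is already known to be finite. It therefore suffices to bound it by half of itself plus an integral, and one triangle inequality does this. The resulting inequality is a special case of that in [11], and absorbing a finite norm is a standard device in elliptic estimates ([13], Chapter 6). We claim neither as new. The reduction of the estimator to a centered sum comes from [7]. For consistency, we write out the classical truncation proof of the Hsu–Robbins law [14,15], whose version for Banach-valued arrays is in [16]. Beyond basic measure theory, the proof of our main theorem quotes only the multivariate central limit theorem and the theorems of Arzelà–Ascoli and Prokhorov.

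We do not prove Theorem 2 of [7] word for word, since in that form it is false. Section 2 states the corrected theorem and identifies each change. Section 3 gives the counterexamples that call for these changes. Section 4 contains closing comments, and Appendix A contains the proofs.

## 2. The RKHS Mean Curve Estimator and Its Limits

Let $Y_1,Y_2,\ldots$ be independent copies of a process $Y$ on $[0,T]$ with mean $\mu_0(t)$, finite variance $\sigma^2(t)$ and covariance $R(s,t)$. Write $\|\cdot\|$ for the $L_2[0,T]$ norm. Let $\mathbb H$ be the Sobolev space of functions with two square integrable derivatives, and set

$$\|h\|_{\mathbb H}^2=h(0)^2+h'(0)^2+\|h''\|^2,\qquad (K_0h)(t)=h(0)+th'(0),\qquad K_1h=h-K_0h.$$

The operators $K_0$ and $K_1$ are complementary orthogonal projections on $\mathbb H$.

At sample size $n$, subject $i$ is observed on a finite set $S_i$ of times, and $\hat Y_i\in\mathbb H$ is a curve that agrees with $Y_i$ on $S_i$. As in [7], the subjects $(Y_i,S_i,\hat Y_i)$, $i\le n$, are i.i.d., while $S_i$ and $\hat Y_i$ may change with $n$. Put $\bar Y_n=n^{-1}\sum_i\hat Y_i$ and $\mu_n=E\hat Y_1$.

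Model (2) of [7] postulates $\mu_n=\mu_0$ and $\operatorname{Var}\hat Y_1(t)=\sigma^2(t)$. We call this the *exact model*, and we require only its limiting form:

$$\|\mu_n-\mu_0\|\to0,\qquad \mu_n(t)\to\mu_0(t),\qquad \operatorname{Var}\hat Y_1(t)\to\sigma^2(t)\qquad(t\in[0,T]).\tag{1}$$

For a smoothing parameter $\lambda=\lambda_n>0$, which may depend on the data, the estimator minimizes

$$\frac1n\sum_{i=1}^n\|\hat Y_i-h\|_*^2+\lambda\|h''\|^2=\text{const}+\|\bar Y_n-h\|_*^2+\lambda\|K_1h\|_{\mathbb H}^2\tag{2}$$

over $h\in\mathbb H$. If $\|\cdot\|_*=\|\cdot\|_{\mathbb H}$, we can minimize over $K_0h$ and $K_1h$ separately. This gives, with no matrix inversion,

$$\hat\mu_{n,\lambda}=\bar Y_n-\frac{\lambda}{1+\lambda}K_1\bar Y_n=\frac{\bar Y_n+\lambda K_0\bar Y_n}{1+\lambda}.\tag{3}$$

This is Formula (9) of [7] and is the estimator analyzed there. That paper also suggests the $L_2$ norm for $\|\cdot\|_*$. This choice has a different minimizer, which we denote by $\check\mu_{n,\lambda}$. We treat the consistency of both.

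Define the bias term

$$b_n=\mu_n-\mu_0-\frac{\lambda}{1+\lambda}K_1\bar Y_n.\tag{4}$$

By (3), for every $\lambda$,

$$\mathbb G_n:=n^{1/2}(\hat\mu_{n,\lambda}-\mu_0-b_n)=n^{-1/2}\sum_{i=1}^n(\hat Y_i-\mu_n).\tag{5}$$

For $0<\alpha\le1$ and a constant $L$, let

$$[h]_\alpha=\sup_{s\ne t}\frac{|h(t)-h(s)|}{|t-s|^\alpha},\qquad \mathbb H_{(\alpha)}=\Big\{h:\sup_t|h(t)|+[h]_\alpha\le L\Big\}.$$

Ref. [7] does not define $\mathbb H_{(\alpha)}$, but uses it in its proof as a bounded Hölder ball. A ball of exponent greater than one lies in a ball of exponent one, so taking $\alpha\le1$ loses nothing. We use the following conditions.

**(C1).** There is a random variable $W\ge0$ with $EW^2<\infty$ such that $P(\|\hat Y_1-\mu_n\|>x)\le P(W>x)$ for all $n$ and $x$.

**(C2).** $\|\mu_0\|<\infty$.

**(C3).** $\delta_n\to0$ (a.s.), where $\delta_n$ is the largest gap in any of the sets $S_i\cup\{0,T\}$, $i\le n$.

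**(C4).** $\hat Y_1(t)\to Y_1(t)$ in probability for each $t$.

Condition (C1) is the condition $E\|\hat Y-E\hat Y\|^2<\infty$ of [7], made uniform in $n$. The two coincide when the law of $\hat Y_1$ does not depend on $n$. Conditions (C2) and (C3) are those of [7], with the two end gaps counted in (C3). Condition (C4) must be stated because a fine mesh alone does not control an unspecified interpolant between the observation times.

**Theorem 1.** *Assume (1), and let $n\to\infty$.*

*(i) Suppose that (C1) and (C2) hold and $\lambda\to0$ (a.s.). Then $\|\check\mu_{n,\lambda}-\mu_0\|\to0$ (a.s.). Moreover, $\|\hat\mu_{n,\lambda}-\mu_0\|\to0$ (a.s.) if and only if*

$$\lambda\big(|\bar Y_n(0)|+|\bar Y_n'(0)|\big)\to0\quad(a.s.).\tag{6}$$

*(ii) Under (C4), for every $t\in[0,T]$,*

$$n^{1/2}\big[\hat\mu_{n,\lambda}(t)-\mu_0(t)-b_n(t)\big]\xrightarrow{D}N(0,\sigma^2(t)).$$

*(iii) Suppose that (C4) holds and that, for some $\alpha>0$ and $L$, we have $\hat Y_i\in\mathbb H_{(\alpha)}$ for all $i$ and $n$. Then $\mathbb G_n$ converges weakly in $l^\infty([0,T])$ to a continuous centered Gaussian process with covariance $R$. If $Y$ has continuous paths, this Hölder condition and (C3) already imply (1) and (C4).*

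*If $S_i$ is independent of $Y_i$, then (ii) and (iii) also hold with $\mu_n$ in (4) replaced by $E(\bar Y_n\mid S_1,\ldots,S_n)$.*

The conditional version of (4) is the definition of $b_n$ used in the proof in [7]. Theorem 1 needs neither the invertible Gram matrix nor the differentiability of $\mu_0$ assumed there. Parts (ii) and (iii) impose no rate on $\lambda$ or $\delta_n$.

The next two results are supplements and are not used to prove Theorem 1. The first verifies its conditions for cubic splines, the interpolants suggested in [7].

**Proposition 1.** *Assume (C3) and $E\|Y\|_{\mathbb H}^2<\infty$. Let each $S_i$ have at least two points, and let $\hat Y_i$ be the natural cubic spline interpolant. Then (1), (C1), (C2) and (C4) hold, and (6) holds whenever $\lambda\to0$ (a.s.).*

The second makes the bias explicit. For a common nonrandom grid $t_1<\cdots<t_m$, put

$$q_n(t)=\mu_0''(t_j)(t_{j+1}-t)(t-t_j),\qquad t\in[t_j,t_{j+1}).$$

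**Proposition 2.** *Assume such a grid, (C3), and that $\mu_0''$ is continuous on $[0,T]$. For fixed $t\in(0,T)$,*

$$\mu_n(t)-\mu_0(t)=c\,q_n(t)+o\big((t_{j+1}-t_j)^2\big),\tag{7}$$

*where $c=0$ under the exact model or for natural cubic splines. For comparison, piecewise linear interpolation gives $c=1/2$.*

The statement printed in [7] inserts (7) into (4) with $c=1$, which is not valid in general. It is harmless when $\mu_0''$ is bounded, $\sup_t|\mu_n(t)-\mu_0(t)|=O(\delta_n^2)$ and $n^{1/2}\delta_n^2\to0$. In that case, reading the remainder as uniform in $t$, the two centerings differ uniformly by $o(n^{-1/2})$, so (ii) and (iii) also hold with the printed bias.

## 3. Analysis of the Conditions

Take $T=1$ and the grid $\{j/m:1\le j\le m\}$, where $m=m_n\to\infty$ is odd. Let $X_i$ be independent copies of

$$X(t)=\sqrt2\cos(Vt+\Theta),$$

where $\Theta$ is uniform on $[0,2\pi]$, and $V\ge1$ is independent of $\Theta$ and has a continuous distribution. Then $X(t)$ has mean zero and variance one.

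Almost surely, $1,X_1,X_2,\ldots$ are eigenfunctions of $d^2/dt^2$ with distinct eigenvalues, so they are linearly independent on every interval. Hence the Gram matrix of $\hat Y_1'',\ldots,\hat Y_n''$ is invertible in each example below. Each example also satisfies the exact model and conditions (C1)–(C3) as printed in [7].

**Example 1 (the printed bias).** Let $V$ be uniform on $[1,2]$, let $\hat Y_i(t)=Y_i(t)=t^2+X_i(t)$, and let $m^4/n\to0$. The curves lie in a Lipschitz ball, $\mu_n=\mu_0$, and $q_n(1/2)=1/(2m^2)$. With the printed bias, the normalized error at $t=1/2$ is

$$\mathbb G_n(1/2)-\big(\tfrac12+o(1)\big)n^{1/2}m^{-2},$$

which tends to $-\infty$ in probability. Thus, the printed parts (ii) and (iii) fail.

**Example 2 (the condition at the origin).** Let $\hat Y_i=Y_i=X_i$, with $P(V>v)=1/\log v$ for $v\ge e$. Take $\lambda=n^{-\gamma}$ for any $\gamma>0$. Condition (6) would imply $n^{-1-\gamma}\sum_{i\le n}X_i'(0)\to0$, and hence $n^{-1-\gamma}X_n'(0)\to0$ (a.s.). Since $P(|X'(0)|>x)\ge1/(2\log x)$ for $x\ge e$, the second Borel–Cantelli lemma excludes this. By Theorem 1(i), the estimator (3) is not strongly consistent.

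**Example 3 (conditions (C1) and (C4)).** Let $V$ be uniform on $[1,2]$ and $Y_i=X_i$. Choose a smooth function $\phi_n$ that vanishes near zero and on the grid, and equals $\pi/2$ on a set $B_n\ni1/2$ of measure at least $1/2$. Let the variables $\eta_{ni}$ be independent of each other and of the $X_i$, equal to $\pm n$ with probability $1/(2n^2)$ each, and zero otherwise. The interpolants

$$\hat Y_i=X_i\cos\phi_n+\eta_{ni}\sin\phi_n$$

have mean zero and variance one, and $\bar Y_n=n^{-1}\sum_i\eta_{ni}$ on $B_n$. Therefore $\mathbb G_n(1/2)=0$ with probability at least $1-1/n$, and the conclusion of (ii) fails.

With probability at least $1/(2n)$, exactly one of $\eta_{n1},\ldots,\eta_{nn}$ is nonzero. Hence $\|\bar Y_n\|^2\ge1/2$ infinitely often (a.s.). Since $\bar Y_n(0)$ and $\bar Y_n'(0)$ are bounded, (3) shows that strong consistency fails for every $\lambda\to0$, although (6) holds.

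## 4. Concluding Remarks

After the exact bias is removed, the closed-form RKHS estimator is an average of independent curves. For curves in a bounded Hölder class, tightness follows from a single absorption step, and the same argument serves every exponent. It also establishes the existence of the continuous Gaussian limit.

The general theorems in [8,9] remain broader, since they allow other index sets and square integrable Hölder constants. Neither extension is needed for the theorem considered here. Our verification of the conditions relies on (C3), so it does not cover designs that remain sparse as $n$ grows.

## Appendix A

**Lemma A1.** *Let $0<\alpha\le1$, $p>2/\alpha$ and $\beta=\alpha-2/p$. If $[f]_\alpha<\infty$, then*

$$[f]_\beta^p\le2^p\,16^{1/\beta}\int_0^T\!\!\int_0^TQ(u,v)^p\,du\,dv,\qquad Q(u,v)=\frac{|f(v)-f(u)|}{|v-u|^\alpha}.$$

**Proof.** Let $I$ be the integral, $\varepsilon=4^{-1/\beta}\le1/4$, and $A=[f]_\beta\le T^{\alpha-\beta}[f]_\alpha<\infty$. Fix $s<t$ and put $r=t-s$. The square $[s,s+\varepsilon r]\times[t-\varepsilon r,t]$ has area $(\varepsilon r)^2$, so it contains a point with $Q(u,v)^p\le I/(\varepsilon r)^2$. The triangle inequality along $s,u,v,t$ gives

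$$|f(t)-f(s)|\le2A(\varepsilon r)^\beta+r^\alpha Q(u,v)\le\Big(\frac A2+(I/\varepsilon^2)^{1/p}\Big)r^\beta.$$

Divide by $r^\beta$, take the supremum over $s<t$, and subtract $A/2$. This yields $A\le2(I/\varepsilon^2)^{1/p}$. □

**Proof of Theorem 1.** (i) For $w\ge0$,

$$\sum_{n\ge1}n^{-3}\min(w,n)^4=\sum_{n\le w}n+w^4\sum_{n>w}n^{-3}\le3w^2.$$

Hence $a_n=n^{-3}E\min(W,n)^4$ is summable. Put

$$D_i=\hat Y_i-\mu_n,\qquad D_i^*=D_i1\{\|D_i\|\le n\},\qquad U_i=D_i^*-ED_i^*.$$

The probability that $D_i\ne D_i^*$ for some $i\le n$ is at most $nP(W>n)\le a_n$. Almost surely, this happens for only finitely many $n$. Since $ED_1=0$, we also have $\|ED_1^*\|\le E\|D_1-D_1^*\|\le EW^2/n$.

In the expansion $E\|\sum_iU_i\|^4=\sum_{i,j,k,l}E\langle U_i,U_j\rangle\langle U_k,U_l\rangle$, a term vanishes if some index occurs exactly once. Thus,

$$E\Big\|\frac1n\sum_{i=1}^nU_i\Big\|^4\le\frac{E\|U_1\|^4}{n^3}+\frac{3(E\|U_1\|^2)^2}{n^2}\le16a_n+\frac{3(EW^2)^2}{n^2}.$$

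The right side is summable, so $\|n^{-1}\sum_iU_i\|\to0$ (a.s.). Together with (1), these facts give $\|\bar Y_n-\mu_0\|\to0$ (a.s.).

For every $h\in\mathbb H$, minimality in (2) gives

$$\|\check\mu_{n,\lambda}-\bar Y_n\|^2\le\|\bar Y_n-h\|^2+\lambda\|h''\|^2\to\|\mu_0-h\|^2\quad(a.s.).$$

Since $\mathbb H$ is dense in $L_2[0,T]$, the first assertion follows. Next, by (3),

$$(1+\lambda)(\hat\mu_{n,\lambda}-\mu_0)=(\bar Y_n-\mu_0)-\lambda\mu_0+\lambda K_0\bar Y_n.$$

The first two terms on the right tend to zero (a.s.). The last does so exactly when (6) holds, because all norms on the space of affine functions are equivalent.

(ii) Fix $t$ and let $e_n=\hat Y_1(t)-Y_1(t)$. By (1), $E\hat Y_1(t)^2\to EY(t)^2$. By (C4), the nonnegative variables $2\hat Y_1(t)^2+2Y_1(t)^2-e_n^2$ converge in probability to $4Y_1(t)^2$. Fatou's lemma therefore gives $Ee_n^2\to0$. With $Z_n=n^{-1/2}\sum_i(Y_i-\mu_0)$, identity (5) yields

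$$E[\mathbb G_n(t)-Z_n(t)]^2=\operatorname{Var}(e_n)\le Ee_n^2\to0.\tag{A1}$$

Apply the multivariate central limit theorem for i.i.d. vectors to $Z_n$. By (A1), the finite-dimensional distributions of $\mathbb G_n$ converge to centered normal laws with covariance $R$. This includes (ii).

(iii) Fix an integer $k>1/\alpha$, and put $p=2k$ and $\beta=\alpha-1/k$. The mean $\mu_n$ lies in $\mathbb H_{(\alpha)}$, so $[\mathbb G_n]_\alpha\le2Ln^{1/2}<\infty$ and Lemma A1 applies to $f=\mathbb G_n$.

For fixed $u\ne v$, (5) gives $Q(u,v)=|n^{-1/2}\sum_i\xi_i|$, where the $\xi_i$ are independent, centered and bounded in absolute value by $2L$. A nonzero term in the expansion of $E(\sum_i\xi_i)^{2k}$ has at most $k$ distinct indices. There are at most $n^kk^{2k}$ such terms: list $k$ indices, and then assign each factor to a place in the list. Hence $EQ(u,v)^p\le(2Lk)^p$, and Lemma A1 gives

$$E[\mathbb G_n]_\beta^p\le16^{1/\beta}\,T^2(4Lk)^p\qquad\text{for all }n.$$

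Also, $E\mathbb G_n(0)^2\le4L^2$. The set $\{f:|f(0)|\le M,\ [f]_\beta\le M\}$ is compact in $C[0,T]$ by the Arzelà–Ascoli theorem. By Markov's inequality, it contains $\mathbb G_n$ with probability tending to one as $M\to\infty$, uniformly in $n$. Thus, $(\mathbb G_n)$ is tight.

By Prokhorov's theorem ([10], Section 6), every subsequence of a tight sequence has a weakly convergent subsequence. The proof of (ii) identifies each limit as the centered Gaussian law with covariance $R$. The whole sequence therefore converges in $C[0,T]$, and hence in $l^\infty([0,T])$.

If $Y$ has continuous paths, comparison at the nearest observation time and (C3) give

$$\sup_t|\hat Y_1(t)-Y_1(t)|\le L\delta_n^\alpha+\sup_{|s-t|\le\delta_n}|Y_1(s)-Y_1(t)|\to0\quad(a.s.).$$

This proves (C4), and (1) follows by bounded convergence.

Finally, with conditional centering, the summands in (5) become $\hat Y_i-E(\hat Y_i\mid S_i)$. They are independent and centered. Since $E(Y_i\mid S_i)=\mu_0$, the variance in (A1) becomes $E\operatorname{Var}(e_n\mid S_1)\le Ee_n^2$. In (iii), $E(\hat Y_i\mid S_i)$ lies in $\mathbb H_{(\alpha)}$. The rest of both proofs is unchanged. □

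**Proof of Proposition 1.** Let $g_i=\hat Y_i-Y_i$. Natural cubic interpolation satisfies $\|Y_i''\|^2=\|\hat Y_i''\|^2+\|g_i''\|^2$ ([17], Chapter 2). Every point is within $\delta_n$ of a zero of $g_i$ and, by Rolle's theorem, within $2\delta_n$ of a zero of $g_i'$. By the Cauchy–Schwarz inequality,

$$\sup|g_i'|\le(2\delta_n)^{1/2}\|Y_i''\|,\qquad\sup|g_i|\le\delta_n\sup|g_i'|.$$

As $\delta_n\le T$, dominated convergence gives $E\sup|g_1|^2\to0$, which implies (1) and (C4). The same bounds give

$$\sup|Y_i|+\sup|\hat Y_i|+\sup|\hat Y_i'|\le C\|Y_i\|_{\mathbb H},$$

where $C$ depends only on $T$. This proves (C2), and (C1) with $W=CT^{1/2}(\|Y_1\|_{\mathbb H}+E\|Y_1\|_{\mathbb H})$. By the scalar strong law, $n^{-1}\sum_i\|Y_i\|_{\mathbb H}$ is bounded (a.s.), so (6) holds. □

**Proof of Proposition 2.** Under the exact model there is nothing to prove. In the other two cases, $\mu_n$ is the interpolant of $\mu_0$, by linearity. Since $\mu_n-\mu_0$ vanishes at $t_j$ and $t_{j+1}$, Rolle's theorem gives a point $\zeta\in(t_j,t_{j+1})$ with

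$$\mu_n(t)-\mu_0(t)=\tfrac12(\mu_0''-\mu_n'')(\zeta)\,(t_{j+1}-t)(t-t_j).\tag{A2}$$

For linear interpolation, $\mu_n''(\zeta)=0$, and continuity of $\mu_0''$ gives $c=1/2$.

For the natural cubic spline, the numbers $M_l=\mu_n''(t_l)$ satisfy $M_1=M_m=0$ and

$$\rho_lM_{l-1}+2M_l+(1-\rho_l)M_{l+1}=6\mu_0[t_{l-1},t_l,t_{l+1}]\qquad(1<l<m),$$

where $\rho_l=(t_l-t_{l-1})/(t_{l+1}-t_{l-1})$ and the brackets denote a divided difference ([17], Chapter 2). The right side equals $3\mu_0''(\zeta_l)$ for some $\zeta_l\in(t_{l-1},t_{l+1})$. Put $d_l=|M_l-\mu_0''(t_l)|$, and let $w_n\to0$ be the modulus of continuity of $\mu_0''$ at $\delta_n$. Then

$$d_l\le\tfrac12\max(d_{l-1},d_{l+1})+2w_n\qquad(1<l<m).$$

It follows that $d^*:=\max_ld_l\le\max(\sup|\mu_0''|,4w_n)$. Iterating, $d_l\le2^{-N}d^*+4w_n$ whenever $l$ is at least $N$ steps from both $1$ and $m$.

For fixed $t\in(0,T)$, (C3) allows $N\to\infty$ for $l=j$ and $l=j+1$. Since $\mu_n''$ is linear on $[t_j,t_{j+1}]$,

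$$|(\mu_0''-\mu_n'')(\zeta)|\le\max(d_j,d_{j+1})+w_n\to0.$$

Thus, (A2) gives $c=0$. □
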